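# A short proof of the asymptotic normality of the local moment estimator in regression with random covariates

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** Conditional tail index; kernel estimation; moment estimator; second order condition.

**MSC 2010:** Primary 62G32; secondary 62G05, 62G20.

**Abstract.** Goegebeur, Guillou, & Osmann (2014) showed that their local moment estimator of the conditional extreme value index $\gamma$ is asymptotically normal. They assume a second order condition with parameter $\rho\neq\gamma$, regularity conditions on the kernels and in the covariate, and rate conditions on the bandwidth and threshold. We give a short proof under the same assumptions. The log-excess is written as a smooth function of two variables, which is linearized once, whatever the sign of $\gamma$. Concavity and an elementary doubling argument replace the uniform second order inequalities used before. The proof also covers $\rho=\gamma$, provided that each of the two rates driving the bias converges after normalization.

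**Résumé.** Goegebeur, Guillou, & Osmann (2014) ont établi la normalité asymptotique de leur estimateur local des moments de l'indice conditionnel $\gamma$. Ils supposent une condition du second ordre de paramètre $\rho\neq\gamma$, des conditions de régularité et des conditions de vitesse sur la fenêtre et le seuil. Nous en donnons une preuve courte sous les mêmes hypothèses, fondée sur une seule linéarisation du log-excès. Elle couvre aussi le cas $\rho=\gamma$, pourvu que les deux vitesses gouvernant le biais convergent après normalisation.

## 1 INTRODUCTION

The extreme value index measures how heavy a tail is, and in a regression problem it may vary with the covariate. Suppose that a response $Y\ge0$ is observed together with a random covariate $X\in\mathbb R^p$. Write $F(\cdot;x)$ for the distribution function of $Y$ given $X=x$, $\overline F:=1-F$, and $U(t;x):=\inf\{y:F(y;x)\ge1-1/t\}$ for $t>1$. The conditional extreme value index equals $\gamma(x)\in\mathbb R$ when, for some positive function $a(\cdot;x)$ and all $y>0$,
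$$
W_t(y;x):=\frac{U(ty;x)-U(t;x)}{a(t;x)}\longrightarrow D_{\gamma(x)}(y):=\int_1^y u^{\gamma(x)-1}du,\qquad t\to\infty. \tag{1}
$$

Several estimators of $\gamma(x)$ allow an index of any sign. Daouia, Gardes, & Girard (2013) use kernel quantiles in a Pickands type statistic. Stupfler (2013) and Goegebeur, Guillou, & Osmann (2014), henceforth GGO, localize the moment estimator of Dekkers, Einmahl, & de Haan (1989). Our subject is the main result of GGO, their Theorem 2, which gives the limit law of the estimator with its bias and variance.

The difficulty is that the model concerns $U$, whereas the estimator involves $\ln U$. The established route transfers the second order condition to $\ln U$ by deciding which of two error terms dominates; see Draisma et al. (1999), de Haan & Ferreira (2006, Lemma B.3.16 and Theorem 3.5.4) and Fraga Alves et al. (2007). Accordingly, GGO argue separately for $\gamma(x)>0$ and $\gamma(x)\le0$. They divide the latter case into four subcases, each with its own auxiliary functions, and control the remainders by the uniform inequalities of Fraga Alves et al. (2009, Lemma 4.4) and Drees (1998).

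We start from the same classical identity, which expresses a log-excess as $\ln(1+qw)$, but we keep both error terms and do not compare them. The function $q^{-1}\ln(1+qw)$ is smooth across $q=0$, so one first order expansion serves for every $\gamma(x)$. It is also concave in $w$, so a crude bound on the error in (1), proved below, is enough for dominated convergence. Cases appear only at the end, when the constants are put in closed form. The remaining steps, namely the kernel calculation, Lyapounov's theorem and the delta method, are those of GGO, but each is now needed only once.

Section 2 recalls the estimator and states the results. The theorem of GGO appears there as Corollary 1. All proofs are collected in Section 3.

## 2 THE ESTIMATOR AND ITS ASYMPTOTIC PROPERTIES

Let $(X_i,Y_i)$, $i=1,\dots,n$, be an independent sample from the law of $(X,Y)$, and let $X$ have density $g$. We fix $x$ with $g(x)>0$ and omit it from $F,U,a,W_t,\gamma$ and the related quantities. Put $\gamma_+:=\max(\gamma,0)$ and $\gamma_-:=\min(\gamma,0)$, and let $y^*$ be the right endpoint of $F$.

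Throughout, the bandwidths $h_n>0$ and the thresholds $\omega_n$ are non-random and satisfy
$$
h_n\to0,\qquad \omega_n\to y^*,\qquad r_n:=\sqrt{nh_n^p\overline F(\omega_n)}\to\infty. \tag{2}
$$
For kernels $K_0,K_1,K_2$, set
$$
T_n^{(j)}:=\frac1{nh_n^p}\sum_{i=1}^nK_j\Big(\frac{x-X_i}{h_n}\Big)(\ln Y_i-\ln\omega_n)_+^j\mathbf 1\{Y_i>\omega_n\},\qquad j=0,1,2.
$$
The local moment estimator is
$$
\widehat\gamma_n:=\frac{T_n^{(1)}}{T_n^{(0)}}+1-\frac12\left(1-\frac{(T_n^{(1)})^2}{T_n^{(0)}T_n^{(2)}}\right)^{-1}.
$$
The following four assumptions are those of GGO. As usual, all functions are measurable.

**Assumption $(\mathcal R)$** *For some $\rho\le0$ and some function $A$ of ultimately constant sign with $A(t)\to0$,*
$$
\lim_{t\to\infty}\frac{W_t(y)-D_\gamma(y)}{A(t)}=D_{\gamma,\rho}(y):=\int_1^ys^{\gamma-1}D_\rho(s)\,ds,\qquad y>0. \tag{3}
$$

**Assumption $(\mathcal G)$** *The density $g$ is Hölder continuous on $\mathbb R^p$ with exponent $\eta_g>0$.*

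**Assumption $(\mathcal K)$** *The kernels are bounded probability densities that vanish outside a subset $\Omega$ of the unit ball of $\mathbb R^p$.*

**Assumption $(\mathcal F)$** *With $m_n(k;z):=\mathbb E[(\ln Y-\ln\omega_n)_+^k\mathbf 1\{Y>\omega_n\}\mid X=z]$,*
$$
\Phi_n:=\max_{k=0,\dots,6}\ \sup_{z\in\Omega}\left|\frac{m_n(k;x-h_nz)}{m_n(k;x)}-1\right|\to0 .
$$

We use three basic consequences of $(\mathcal R)$. See de Haan & Stadtmüller (1996), and de Haan & Ferreira (2006, Theorem 2.3.3, Remark B.3.8 and Lemma 1.2.9, respectively).

- **(a)** $A(ty)/A(t)\to y^\rho$ for every $y>0$.
- **(b)** The convergence in (3) is uniform on compact subsets of $(0,\infty)$.
- **(c)** $\overline A(t):=a(t)/U(t)-\gamma_+\to0$.

The first lemma is a crude substitute for the inequality of Drees (1998). It follows from the doubling argument familiar from bounds of Potter type (Bingham, Goldie, & Teugels, 1987). The exponent $1/7$ is chosen because we need sixth moments.

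**Lemma 1** *Assume $(\mathcal R)$. There are constants $M$ and $t_0$ such that*
$$
|W_t(y)-D_\gamma(y)|\le M|A(t)|\,y^{1/7}\big(1+D_\gamma(y)\big),\qquad t\ge t_0,\ y\ge1 .
$$

We turn to the log-excesses. Let $P$ have the Pareto density $y^{-2}$ on $(1,\infty)$, and define
$$
t_n:=\frac1{\overline F(\omega_n)},\qquad q_n:=\frac{a(t_n)}{\omega_n},\qquad Z_n:=\frac1{q_n}\ln\frac{U(t_nP)}{\omega_n},\qquad Z:=D_{\gamma_-}(P).
$$
Write $A_n:=A(t_n)$, $\overline A_n:=\overline A(t_n)$ and $e_n:=|A_n|+|\overline A_n|$. Both error terms in $Z_n$ are described by one family of functions,
$$
H_\tau(y):=y^{-\gamma_+}D_{\gamma,\tau}(y),\qquad\tau\le0 .
$$

**Lemma 2** *Assume $(\mathcal R)$ and (2). Then $e_n\to0$,*
$$
m_n(k;x)=\overline F(\omega_n)\,q_n^k\,\mathbb E[Z_n^k],\qquad q_n=(\gamma_++\overline A_n)(1+o(A_n)), \tag{4}
$$
*and, with the remainder measured in the $L^6$ norm,*
$$
Z_n=Z+A_nH_\rho(P)-\overline A_nH_{\gamma_-}(P)+o(e_n). \tag{5}
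$$

In particular $\mathbb E[Z_n^k]\to\nu_k:=\mathbb E[Z^k]$ for $k\le6$. Integration by parts gives $\nu_k=k(\nu_{k-1}+\gamma_-\nu_k)$, so that
$$
\nu_k=\frac{k!}{\prod_{i=0}^k(1-i\gamma_-)}.
$$
Relation (4) suggests the normalization
$$
S_n:=(S_{n,0},S_{n,1},S_{n,2})',\qquad S_{n,j}:=\frac{T_n^{(j)}}{g(x)\overline F(\omega_n)q_n^j}.
$$

**Theorem 1** *Assume $(\mathcal R)$, $(\mathcal G)$, $(\mathcal K)$, $(\mathcal F)$ and (2). Then*
$$
r_n(S_n-\mathbb E S_n)\xrightarrow{D}N_3(0,\Gamma),\qquad \Gamma_{j,k}:=\frac{\nu_{j+k}\|K_jK_k\|_1}{g(x)},\quad j,k=0,1,2 .
$$

To state the limit law of the estimator, put $\kappa:=(1-\gamma_-)(1-2\gamma_-)$,
$$
v=(v_0,v_1,v_2)':=\Big(\kappa-\gamma_+,\ \ \gamma_+-2(1-\gamma_-)\kappa,\ \ \tfrac12\kappa^2\Big)',
$$
and, for $\tau\le0$,
$$
b(\tau):=\begin{cases}\dfrac{\gamma^2}{(1+\gamma)^2(1-\tau)}+\dfrac1{(1+\gamma)(1-\tau)^2},&\gamma\ge0,\\[3mm] \dfrac{(1-\gamma)(1-2\gamma)}{(1-\gamma-\tau)(1-2\gamma-\tau)},&\gamma<0.\end{cases}
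$$
Finally let $\overline b:=\nu_1-b(\gamma_-)$.

**Theorem 2** *In addition to the assumptions of Theorem 1, let $r_nh_n^{\eta_g}\to0$, $r_n\Phi_n\to0$, $r_nA_n\to\lambda_1\in\mathbb R$ and $r_n\overline A_n\to\lambda_2\in\mathbb R$. Then*
$$
r_n(\widehat\gamma_n-\gamma)\xrightarrow{D}N\big(\lambda_1b(\rho)+\lambda_2\overline b,\ v'\Gamma v\big).
$$

GGO state their theorem with a single rate $B$. They define it through the limit $c:=\lim_{t\to\infty}\overline A(t)/A(t)$, which exists when $\rho\ne\gamma$ and takes the values listed below (Fraga Alves et al., 2007, Theorem 2.1). We need this limit only to translate Theorem 2 into their notation. In the table, $\ell:=\lim_{t\to\infty}(U(t)-a(t)/\gamma)$ for $0<\gamma<-\rho$, and $\mu$ is the bias constant of GGO in the explicit form given after their Theorem 2.

| Row | Parameters | $c$ | $B$ | $\mu$ |
|---|---|---|---|---|
| 1 | $\gamma<\rho\le0$ | $0$ | $A$ | $\dfrac{(1-\gamma)(1-2\gamma)}{(1-\gamma-\rho)(1-2\gamma-\rho)}$ |
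| 2 | $\rho<\gamma\le0$ | $\pm\infty$ | $\overline A$ | $-\dfrac{\gamma(1+\gamma)}{(1-\gamma)(1-3\gamma)}$ |
| 3 | $\gamma=-\rho>0$, or $0<\gamma<-\rho$ with $\ell\ne0$ | $\pm\infty$ | $\overline A$ | $\dfrac{\gamma}{(1+\gamma)^2}$ |
| 4 | $0\le-\rho<\gamma$, or $0<\gamma<-\rho$ with $\ell=0$ | $\dfrac{\gamma}{\gamma+\rho}$ | $cA$ | $\dfrac{\gamma(1-\rho)+\rho}{\gamma(1-\rho)^2}$ |

Their variance is written $V'\Sigma V$. For $\gamma\le0$, their $\Sigma$ and $V$ are exactly $\Gamma$ and $v$. For $\gamma>0$, they are given by $\Sigma_{j,k}=\gamma^{j+k}\Gamma_{j,k}$ and $V=(1-\gamma,\ 1-2/\gamma,\ 1/(2\gamma^2))'$.

**Corollary 1 (GGO, Theorem 2)** *Assume $(\mathcal R)$ with $\rho\ne\gamma$, $(\mathcal G)$, $(\mathcal K)$, $(\mathcal F)$ and (2). If $r_nh_n^{\eta_g}\to0$, $r_n\Phi_n\to0$ and $r_nB(t_n)\to\lambda\in\mathbb R$, then*
$$
r_n(\widehat\gamma_n-\gamma)\xrightarrow{D}N(\lambda\mu,\ V'\Sigma V).
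$$

Theorem 2 also admits the Weibull tail $\overline F(y)=\exp(-\beta y^{1/\theta})$, with $\beta,\theta>0$ and $\theta\ne1$. GGO simulate this model, but it lies outside their theory because $\gamma=\rho=0$. Here $U(ty)/U(t)=(1+\ln y/\ln t)^\theta$, so $(\mathcal R)$ holds with $a(t)=\theta U(t)/\ln t$ and $A(t)=(\theta-1)/\ln t$. If $r_n/\ln t_n\to\lambda\in\mathbb R$ and the other assumptions hold, the limiting mean is $(\theta-1)\lambda$.

We claim no priority for imposing separate conditions on $A$ and $\overline A$. To our recollection, Daouia, Stupfler, & Usseglio-Carleve (2025) do so for the univariate moment estimators.

## 3 PROOFS

### 3.1 Proof of Lemma 1

Let $\alpha_t:=a(2t)/a(t)$ and $\Delta_t:=W_t-D_\gamma$. By definition,
$$
W_t(2y)=W_t(2)+\alpha_tW_{2t}(y),\qquad D_\gamma(2y)=D_\gamma(2)+2^\gamma D_\gamma(y).
$$
Taking $y=2$ and using (3) and (a) gives $\alpha_t=2^\gamma+O(A(t))$. Subtracting the two identities gives
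$$
\Delta_t(2y)=\Delta_t(2)+(\alpha_t-2^\gamma)D_\gamma(y)+\alpha_t\Delta_{2t}(y).
$$
Put $R_t(y):=|\Delta_t(y)|/(|A(t)|D_\gamma(y))$. Both $D_\gamma(2)$ and $2^\gamma D_\gamma(y)$ are at most $D_\gamma(2y)$, and $2^{-\gamma}\alpha_tA(2t)/A(t)\to2^\rho<2^{1/7}$. Hence, for some $C$ and $t_0$,
$$
R_t(2y)\le C+2^{1/7}R_{2t}(y),\qquad t\ge t_0,\ y\ge2 .
$$
By (b), after enlarging $C$ and $t_0$, we also have $R_t\le C$ on $[2,4]$ and $|\Delta_t|\le C|A(t)|$ on $[1,2]$ for all $t\ge t_0$. Induction on $k\geq1$ now yields
$$
R_t(y)\le C\sum_{i=0}^{k-1}2^{i/7}\le\frac{C\,y^{1/7}}{2^{1/7}-1},\qquad t\ge t_0,\ 2^k\le y\le2^{k+1}.
$$
The lemma follows with $M=C/(2^{1/7}-1)$. ∎

### 3.2 Proof of Lemma 2

*The threshold.* By the definition of $U$,
$$
U(t)\le\omega_n\iff t\le t_n. \tag{6}
$$
By (1), $U(2t)>U(t)$ for large $t$, so $U(t)<y^*$ for every $t$. Thus (6) forces $t_n\to\infty$, and $e_n\to0$.

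Given $X=x$, the response is distributed as $U(P)$. By (6), $U(P)>\omega_n$ exactly when $P>t_n$, and conditionally on this event $P$ has the law of $t_nP$. This proves the first part of (4).

Since $F$ may have atoms, $\delta_n:=(\omega_n-U(t_n))/a(t_n)$ need not vanish. It is negligible, however (for $\gamma<0$, compare Daouia, Padoan, & Stupfler, 2022). Indeed, (6) and (b) give
$$
0\le\delta_n\le W_{t_n}(1+A_n^2)=o(A_n).
$$
As $\omega_n/U(t_n)=1+(\gamma_++\overline A_n)\delta_n$, the second part of (4) follows.

*Linearization.* Consider
$$
\phi(q,w):=\int_0^w\frac{du}{1+qu},
$$
which is smooth on $\{1+qw>0\}$ and equals $q^{-1}\ln(1+qw)$ for $q\ne0$. Direct calculation for $q\ne0$, and continuity at $q=0$, give
$$
\partial_w\phi(q,w)=\frac1{1+qw},\qquad\partial_q\phi(q,w)=-\frac1{1+qw}\int_0^w\phi(q,u)\,du. \tag{7}
$$
Fix $y>1$ and write $D:=D_\gamma(y)$. We have $1+\gamma_+D_\gamma(s)=s^{\gamma_+}$ for every $\gamma$. The substitution $u=D_\gamma(s)$ therefore shows that, at the point $(\gamma_+,D)$,
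$$
\phi=D_{\gamma_-}(y),\qquad\partial_w\phi=y^{-\gamma_+},\qquad\partial_q\phi=-H_{\gamma_-}(y).
$$
When $P=y$, we have $Z_n=\phi(q_n,w_n)$ with $w_n:=W_{t_n}(y)-\delta_n>0$. By (4) and (3),
$$
q_n=\gamma_++\overline A_n+o(e_n),\qquad w_n=D+A_nD_{\gamma,\rho}(y)+o(e_n).
$$
Differentiability of $\phi$ at $(\gamma_+,D)$ gives (5) for each fixed value $y$ of $P$.

*Domination.* For $\tau\le0$ we have $0\le D_\tau(y)\le\ln y$, and hence $0\le H_\tau(y)\le\frac12\ln^2y$. If $q\ge\gamma_+/2$, then $1+qu\ge(1+\gamma_+u)/2$ for $u\ge0$. By the definition of $\phi$ and (7), for such $q$,
$$
\phi(q,D)\le\min(D,2\ln y),\qquad|\partial_q\phi(q,D)|\le4H_{\gamma_-}(y)\le2\ln^2y .
$$
Take $n$ so large that $q_n\ge\gamma_+/2$, $t_n\ge t_0$ and $\delta_n\le|A_n|$. None of these conditions involves $y$. The mean value theorem gives
$$
|\phi(q_n,D)-\phi(\gamma_+,D)|\le2|q_n-\gamma_+|\ln^2y .
$$
The function $\phi(q_n,\cdot)$ is increasing and concave on $[0,\infty)$ and vanishes at $0$. Its chord between $w_n$ and $D$ is therefore no steeper than its chord between $0$ and $D$. Together with Lemma 1, this gives
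$$
|\phi(q_n,w_n)-\phi(q_n,D)|\le\frac{\phi(q_n,D)}{D}\,|w_n-D|\le(M+1)|A_n|\,y^{1/7}(1+2\ln y).
$$
Thus the remainder in (5), divided by $e_n$, is bounded by a constant times $P^{1/7}(1+\ln P)^2$. This variable belongs to $L^6$, and dominated convergence completes the proof. ∎

### 3.3 Proof of Theorem 1

Let $\sigma_n:=h_n^p\overline F(\omega_n)=r_n^2/n$, which tends to $0$. The vector $S_n$ is the average of $n$ independent copies of $(\xi_0,\xi_1,\xi_2)'$, where
$$
\xi_j:=\frac{K_j((x-X)/h_n)}{g(x)\sigma_nq_n^j}(\ln Y-\ln\omega_n)_+^j\mathbf 1\{Y>\omega_n\}\ge0 .
$$
Take $d\le3$ indices $j_1,\dots,j_d\in\{0,1,2\}$, and put $k:=j_1+\dots+j_d\le6$ and $L:=K_{j_1}\cdots K_{j_d}$. Conditioning on $X$ and using $(\mathcal G)$, $(\mathcal K)$, $(\mathcal F)$ and (4), we obtain
$$
\begin{aligned}
\mathbb E[\xi_{j_1}\cdots\xi_{j_d}]&=\frac{h_n^p}{(g(x)\sigma_n)^dq_n^k}\int_\Omega L(z)\,m_n(k;x-h_nz)\,g(x-h_nz)\,dz\\
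&=\frac{\|L\|_1\,\mathbb E[Z_n^k]}{(g(x)\sigma_n)^{d-1}}\big(1+O(h_n^{\eta_g}+\Phi_n)\big).
\end{aligned} \tag{8}
$$
By Lemma 2, $\mathbb E[Z_n^k]\to\nu_k$. The cases $d=1,2$ show that the covariances of $r_nS_n$, namely $\sigma_n\mathrm{Cov}(\xi_i,\xi_j)$, converge to $\Gamma_{i,j}$. The case $d=3$ gives
$$
n\Big(\frac{r_n}n\Big)^3\mathbb E|\xi_j-\mathbb E\xi_j|^3\le\frac{8r_n^3}{n^2}\,\mathbb E[\xi_j^3]=O(r_n^{-1})\to0 .
$$
Lyapounov's theorem and the Cramér–Wold device yield the result. ∎

### 3.4 Proof of Theorem 2

Since $r_ne_n$ is bounded, Lemma 2 gives $r_n(q_n-\gamma_+)\to\lambda_2$ and
$$
r_n(Z_n-Z)\to G:=\lambda_1H_\rho(P)-\lambda_2H_{\gamma_-}(P)\quad\text{in }L^2.
$$
Hence also $r_n(Z_n^2-Z^2)\to2ZG$ in $L^1$. By (8) with $d=1$, we have $\mathbb ES_{n,j}=\mathbb E[Z_n^j]+o(r_n^{-1})$. With $\nu:=(1,\nu_1,\nu_2)'$, Theorem 1 therefore gives
$$
r_n(S_n-\nu)\xrightarrow{D}N_3\big((0,\ \mathbb E[G],\ 2\mathbb E[ZG])',\ \Gamma\big).
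$$
Now $\widehat\gamma_n=\Psi(q_n,S_n)$, where
$$
\Psi(q,s):=\frac{qs_1}{s_0}+1-\frac1{2(1-Q)},\qquad Q:=\frac{s_1^2}{s_0s_2}.
$$
At the point $(\gamma_+,\nu)$ we have $qs_1/s_0=\gamma_+$, $\ 1/(2(1-Q))=1-\gamma_-$ and $Q/(2(1-Q)^2)=\kappa$. So $\Psi$ is smooth near this point, where it has value $\gamma$ and gradient $(\nu_1,v_0,v_1,v_2)$. By the delta method, $r_n(\widehat\gamma_n-\gamma)$ has a normal limit with variance $v'\Gamma v$ and mean
$$
\lambda_2\nu_1+\mathbb E[(v_1+2v_2Z)G].
$$
It remains to check that
$$
\mathbb E[(v_1+2v_2Z)H_\tau(P)]=b(\tau),\qquad\tau\le0. \tag{9}
$$
For $\theta<1$, integrating successively in $y$, $s$ and $u$ gives
$$
\begin{aligned}
\Lambda(\theta):=\mathbb E[P^\theta H_\tau(P)]&=\iiint_{1<u<s<y}y^{\theta-\gamma_+-2}s^{\gamma-1}u^{\tau-1}\,dy\,ds\,du\\
&=\frac1{(1+\gamma_+-\theta)(1-\gamma_--\theta)(1-\gamma_--\tau-\theta)}.
\end{aligned}
$$
If $\gamma\ge0$, then $v_1+2v_2Z=\gamma-2+\ln P$, and the left side of (9) equals
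$$
(\gamma-2)\Lambda(0)+\Lambda'(0)=\frac1{(1+\gamma)(1-\tau)}\Big(\gamma-1+\frac1{1+\gamma}+\frac1{1-\tau}\Big)=b(\tau).
$$
If $\gamma<0$, then $v_1+2v_2Z=(\kappa/\gamma)\big(\kappa P^\gamma-(1-\gamma)\big)$, and the left side of (9) equals
$$
\frac\kappa\gamma\big(\kappa\Lambda(\gamma)-(1-\gamma)\Lambda(0)\big)=\frac\kappa\gamma\Big(\frac1{1-2\gamma-\tau}-\frac1{1-\gamma-\tau}\Big)=b(\tau).
$$
This proves (9) and the theorem. ∎

### 3.5 Proof of Corollary 1

We have $V'\Sigma V=v'\Gamma v$. This is immediate for $\gamma\le0$, and follows from $v_j=\gamma^jV_j$ for $\gamma>0$. The mean is read off from Theorem 2.

In row 1, $(\lambda_1,\lambda_2)=(\lambda,0)$ and $b(\rho)=\mu$.

In rows 2 and 3, $(\lambda_1,\lambda_2)=(0,\lambda)$, and $\overline b$ equals respectively
$$
\frac1{1-\gamma}-\frac{1-\gamma}{1-3\gamma}=\mu\qquad\text{and}\qquad1-\frac{\gamma^2}{(1+\gamma)^2}-\frac1{1+\gamma}=\mu .
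$$

In row 4, $(\lambda_1,\lambda_2)=(\lambda/c,\lambda)$ and $\overline b=\gamma/(1+\gamma)^2$. Writing $\gamma+\rho=(1+\gamma)-(1-\rho)$, we find
$$
\frac{\gamma+\rho}\gamma\,b(\rho)+\overline b=\frac{\gamma-1}{\gamma(1-\rho)}+\frac1{\gamma(1-\rho)^2}=\mu .
$$
The limiting mean is thus $\lambda\mu$ in every row. ∎
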